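# Memory blackouts in wide ReLU autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Overparameterized autoencoders have been observed to store their training examples as attractors. It is an open problem to determine when this happens with many examples. We solve it for the two-layer ReLU autoencoder in the neural tangent kernel limit, trained on $n\asymp d^\gamma$ uniform points on the sphere. If $\gamma>0$ is not an even integer, every example is an attractor. If $n\sim\alpha d^k/k!$ with $k$ even, an explicit number $\rho_k(\alpha)$ decides: all examples are attractors when $\rho_k(\alpha)<1$, and none is when $\rho_k(\alpha)>1$. Both cases occur for every even $k$. The model therefore has no storage capacity in the usual sense. As the sample grows, it loses all its memories at $n\asymp d^2,d^4,d^6,\dots$ and regains them each time.

## 1 Introduction

An associative memory recovers a stored pattern from a corrupted copy. Classical constructions place the patterns at the minima of a designed energy [8, 13]. Radhakrishnan, Belkin and Uhler [15] found that ordinary training can have the same effect: when an overparameterized network is fitted to $f(x_i)=x_i$, iterating $f$ from a point near $x_i$ often leads back to $x_i$. Interpolation alone does not explain this, since the identity map fits the data and attracts nothing.

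The theory is limited. The proof in [15] covers one training example. That paper leaves the case of many examples open and names the neural tangent kernel (NTK) limit [10] as a setting in which to study it. Jiang and Pehlevan [11] analysed sigmoid networks in this limit, with one example or with inputs of very small or very large norm.

The problem is most delicate when there are more examples than dimensions. The network then learns the identity almost exactly, so stability depends on a small error term in which the labels are functions of the inputs. For which sample sizes does this term pull towards the training examples in every direction?

In this paper, we answer this question for the two-layer ReLU NTK and uniform data on the sphere, at every polynomial scale $n\asymp d^\gamma$. All examples are attractors when $\gamma\notin\{2,4,6,\dots\}$. At each even exponent we find a sharp criterion, Eq. (4), and show that some sample sizes make all examples unstable. We call such a range a *blackout*. The first one runs from about $0.14d^2$ to about $4.15d^2$ examples. Table 1 gives the phase diagram.

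## 2 Preliminaries

### 2.1 Basic settings

Let $x_1,\dots,x_n$ be independent and uniform on $\mathbb S^{d-1}$, and let $X\in\mathbb R^{n\times d}$ have these rows. We let $d\to\infty$ with $n\asymp d^\gamma$ and $\gamma>0$ fixed.

The NTK of a two-layer ReLU network without biases is $|x||y|\,\Phi(\langle x,y\rangle/|x||y|)$, where [3]
$$\Phi(t)=t+\Phi_e(t),\qquad \Phi_e(t)=\frac{2t\arcsin t+\sqrt{1-t^2}}{\pi}=\sum_{j\text{ even}}a_jt^j. \tag{1}$$
Here $\Phi_e(1)=1$ and $a_0=1/\pi$. For even $j\ge2$,
$$a_j=\frac{(j+1)B_j}{\pi(j-1)^2},\qquad B_j=2^{-j}\binom{j}{j/2}.$$
Throughout, $\kappa$ is the sum of the $a_j$ over even $j>\gamma$.

### 2.2 The autoencoder and its attractors

At infinite width and with zero initial output, gradient flow on $\sum_i|f(x_i)-x_i|^2$ converges to the kernel interpolant [10]. On the sphere it is
$$f(y)=X^\top\Phi(XX^\top)^{-1}\Phi(Xy), \tag{2}$$
with $\Phi$ applied entrywise. The network is positively homogeneous, so it can recover a pattern only up to scale. The directions of its iterates are the iterates of $\bar f=f/|f|$.

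We call $x_i$ an *attractor* if it is an asymptotically stable fixed point of $\bar f$: orbits that start close enough stay close and converge to $x_i$. We call it *unstable* if some neighbourhood of $x_i$ is left by orbits that start arbitrarily close. The usual Jacobian test for these properties does not apply, because $\Phi$ gives $f$ a conical singularity at each training example.

### 2.3 Asymptotic notation

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(d^{-p})$ for every $p$. We write $\xi\prec a$, or $\xi=O_\prec(a)$, if $|\xi|\le d^\delta a$ w.o.p. for every $\delta>0$. For polynomially bounded variables and scales, this is equivalent to the corresponding bounds on all moments. A random quantity is $o(1)$ if it is w.o.p. smaller than each fixed positive number.

Matrices are measured in operator norm unless the Frobenius norm $\|\cdot\|_F$ is shown. Constants $c,C>0$ do not depend on $d$ and may change between lines.

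## 3 Main results

We begin with the exponents at which memory always works.

**Theorem 1.** *Let $n\asymp d^\gamma$ with $\gamma\in(0,\infty)\setminus\{2,4,6,\dots\}$. Then w.o.p. every training example is an attractor.*

*If $\gamma>1$, put $\tau=\kappa d/n$ and fix $\delta>0$. Then w.o.p., for every $i$ and all $y\ne x_i$ close enough to $x_i$,*
$$1-(1+\delta)\tau\le\frac{|\bar f(y)-x_i|}{|y-x_i|}\le1-(1-\delta)\tau .$$

Now let $\gamma=k$ be even and $k!\,n/d^k\to\alpha\in(0,\infty)$. Put $\lambda=\kappa/a_k$, and let $\ell\in(0,1)$ be the unique solution of
$$\alpha\ell+\frac{\lambda\ell}{1-\ell}=1. \tag{3}$$
Define
$$V=\frac{\alpha\ell^2}{1-\alpha\ell^2},\qquad \beta=k\alpha\ell^2,\qquad \chi=\frac{1-\ell}{\pi\kappa},\qquad s=\sqrt{kV},\qquad S=\sqrt{(k+\chi^2)V}.$$
These satisfy $S>s>\sqrt\beta$. The quantity that governs stability is
$$\rho=\rho_k(\alpha)=S+\frac{\beta}{S}. \tag{4}$$

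**Theorem 2.** *Let $k\ge2$ be even and $k!\,n/d^k\to\alpha\in(0,\infty)$. Put $\tau=\kappa d/((1-\ell)n)$ and fix $\delta>0$. Then w.o.p. the following hold for every $i$.*

*(a) If $\rho+\delta<1$, there is a constant $C_X$, depending on the sample, such that for all $y$ close enough to $x_i$ and all $t\ge0$,*
$$|\bar f^{\,t}(y)-x_i|\le C_X\big(1+\tau(\rho+\delta-1)\big)^t|y-x_i| .$$

*(b) There is a vector $e_i\ne0$ orthogonal to $x_i$ such that, for all $y$ close enough to $x_i$ with $\langle e_i,y\rangle\ge0$,*
$$\langle e_i,\bar f(y)\rangle\ge\big(1+\tau(\rho-\delta-1)\big)\langle e_i,y\rangle .$$

*In particular, w.o.p. all training examples are attractors if $\rho<1$, and all are unstable if $\rho>1$.*

**Corollary 3.** *For every even $k\ge2$, we have $\rho_k(\alpha)\to0$ as $\alpha\to0$ and as $\alpha\to\infty$, while $\rho_k>1$ on a nonempty open interval. Thus a blackout occurs at every even exponent, with complete storage on both sides of it.*

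| Sample size | Training examples |
|---|---|
| $n\asymp d^\gamma$, $\gamma$ not an even integer | all attractors |
| $n\sim\alpha d^k/k!$, $k$ even, $\rho_k(\alpha)<1$ | all attractors |
| $n\sim\alpha d^k/k!$, $k$ even, $\rho_k(\alpha)>1$ | all unstable |

*Table 1: The phase diagram. Numerical evaluation of Eq. (4) places the first two blackouts at approximately $0.14<n/d^2<4.15$ and $0.031<n/d^4<0.59$.*

These results have three implications. First, adding clean data can destroy every memory, and adding still more restores them all. Second, retrieval slows down as the sample grows, since for $\gamma>1$ the contraction per step is only of order $d/n$. Third, reconstruction on test data remains accurate during a blackout. For every $\gamma>1$, Eq. (6) and Lemmas 5 and 8–10 give $|f(y)-y|\prec d/n$ at a fresh point $y$.

## 4 Discussion

### 4.1 Comparison with related works

Radhakrishnan, Belkin and Uhler [15] compute the Jacobian after training on one example from a rank-one initialization. Jiang and Pehlevan [11] treat several examples for a two-layer sigmoid NTK. They show that a linearized activation produces the eigenvalue one, and argue that attractors appear when the input norm is large. Neither work gives a criterion in terms of $n$ and $d$.

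Iatropoulos, Brea and Gerstner [9] study kernel interpolants of the form (2). They obtain exponential capacity for a designed kernel, in a limit in which the kernel matrix is the identity. Tamamori [17] studies kernel ridge regression as a learning rule for Hopfield networks by simulation. Here the kernel is fixed by the architecture, and the interactions between examples determine the answer.

Separating a kernel on the sphere into low and high degrees goes back to Ghorbani, Mei, Misiakiewicz and Montanari [6]. Zhang, Lu and Lin [21] combine this separation with the Woodbury identity to find the exact orders of the bias and variance of kernel interpolation. Our Eq. (6) is the degree-one version of their calculation of how high degrees shrink the low-degree coefficients.

At integer exponents, Eq. (3) and the factor $V$ are known from the exact risk asymptotics of [14, 20]. Those results concern mean squared error, which averages over directions. Stability depends on the worst direction at each training point, and involves two further quantities, $\beta$ and $\chi$.

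### 4.2 Mechanism and scope

For $\gamma>1$, a small tangential displacement $h$ from a training example evolves approximately by
$$h\mapsto h+\tau\big(-h+Jh+\chi\zeta|h|\big).$$
The term $-h$ comes from shrinkage of the identity map, and it creates the memories. The matrix $J$ and the vector $\zeta$ come from the other examples. They vanish asymptotically unless $\gamma$ is even.

In the even case, $J$ has the covariances of an elliptic random matrix [16] with right edge $s+\beta/s$. The conical term changes $s$ to $S$ in this expression. It thereby moves the threshold outside the ellipse, where resolvent estimates decide both stability and instability.

Our results are local and concern the infinite-width model (2). We do not decide the boundary case $\rho=1$, or where orbits go after leaving an unstable example.

## 5 Proof

### 5.1 More notations

Changing $n$ by one does not affect the hypotheses. We therefore take the sample to be $x,x_1,\dots,x_n$ and study the point $x$. Exchangeability and a union bound extend each conclusion to all examples.

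Let $X$ have rows $x_1,\dots,x_n$, and let $\bar X$ also include $x$. Put
$$K=\Phi_e(XX^\top),\qquad \bar K=\Phi_e(\bar X\bar X^\top),\qquad M=\bar X^\top\bar K^{-1}\bar X,\qquad \Gamma=(I+M)^{-1},$$
$$w(y)=K^{-1}\Phi_e(Xy),\qquad D(y)=\Phi_e(Xx)^\top w(y).$$
Let $\Pi$ be the projection onto $T=x^\perp$, and put $t_j=\langle x,x_j\rangle$ and $u_j=\Pi x_j$. For a map $G:\mathbb S^{d-1}\to\mathbb R^p$, let $\mathcal JG\in\mathbb R^{p\times d}$ consist of its derivative at $x$, in an orthonormal basis of $T$, followed by the column $G(x)$.

Let $N_m\asymp d^m$ be the dimension of the spherical harmonics of degree $m$, and let $Q_m$ be the Gegenbauer polynomial with $Q_m(1)=1$. Then $\Phi_e=\sum_{m\text{ even}}b_mQ_m$ with $b_m>0$ and $\sum b_m=1$. Write
$$\Phi_e=\Phi_<+\Phi_=+\Phi_>$$
for the parts of degree below, equal to and above $\gamma$. The middle part is present only in the *critical case*, where $\gamma=k$ is even. Put $\kappa_d=\Phi_>(1)$ and $\Phi_>(XX^\top)=\kappa_dI+\Delta$.

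Let $\psi(y)$ list an orthonormal basis of the even harmonics of degree below $\gamma$, and let $\Psi$ have rows $\psi(x_j)$. Its length satisfies $N_<\le nd^{-c}$, and $\Phi_<(\langle y,y'\rangle)=\psi(y)^\top\Sigma\psi(y')$ for a positive diagonal matrix $\Sigma$.

In the critical case, put $N=N_k$. Let $\phi(y)$ be $N^{-1/2}$ times an orthonormal basis of the harmonics of degree $k$, so that $\langle\phi(y),\phi(y')\rangle=Q_k(\langle y,y'\rangle)$. Let $F$ have rows $\phi_j=\phi(x_j)$, and define
$$\lambda_d=\kappa_d/b_k,\qquad R=(F^\top F+\lambda_dI)^{-1},\qquad \Omega=\mathcal J\phi=(\Omega_1,\phi(x)),\qquad Y=FR\Omega .$$
Differentiating the formula for $\langle\phi(y),\phi(y')\rangle$ gives
$$\Omega^\top\Omega=\operatorname{diag}(Q_k'(1)I,\,1),\qquad \Omega_1^\top\phi_j=Q_k'(t_j)u_j, \tag{5}$$
where $Q_k'(1)=k(k+d-2)/(d-1)\to k$. The symmetric matrices $\mathbb ER$ and $\mathbb ER^2$ commute with an irreducible representation of $O(d)$. Hence they are scalar, and we write them as $m_1I$ and $m_2I$.

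Outside the critical case, set $F=0$, $Y=0$ and $m_1=0$. In both cases, write the rows of $Y$ as $y_j=(v_j,\omega_j)\in T\oplus\mathbb R$, and put
$$\nu_d=\kappa_d(1+m_1),\qquad (J,\zeta)=\Pi X^\top Y .$$
Thus $J$ acts on $T$ and $\zeta\in T$.

We repeatedly use a **sign symmetry**. Replacing each $x_j$ by $\epsilon_jx_j$, with independent uniform signs, preserves the law of the sample. It leaves $K$, $\bar K$, $w$ and $Y$ unchanged, because they are built from even functions. In particular, $(J,\zeta)$ has the law of $\sum_j\epsilon_ju_jy_j^\top$, with signs independent of the sample.

### 5.2 Kernel estimates and matrix inequalities

We use standard bounds for random vectors on the sphere [19] and the matrix Chernoff, Bernstein and Rademacher series inequalities [18]. We also use that all $L^p$ norms, $1\le p<\infty$, of a bounded-degree polynomial on the sphere are comparable uniformly in $d$ [2]. In particular, $|A\phi_j|\prec\|A\|_F/\sqrt N$ whenever $A$ is independent of $x_j$.

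The first lemma is a quantitative form of the high-degree approximation in [6].

**Lemma 4.** *We have $\kappa_d\to\kappa$, and $b_k\to a_k$ in the critical case. Moreover,*
$$\|\Delta\|+\|\mathcal J\Phi_>(X\,\cdot)\|\prec d^{-c},\qquad \|F\|\prec1,\qquad \tfrac n2I\preceq\Psi^\top\Psi\preceq2nI\ \text{ w.o.p.}$$
*In particular, $\|K^{-1}\|+\|\bar K^{-1}\|\le C$ w.o.p.*

*Proof.* Let $r$ be the least even integer above $\gamma$, and let $P(t)=\sum_{j\ge r}a_jt^j$. Then $\Phi_>=P-P_0$, where $P_0$ is the projection of $P$ onto polynomials of degree below $r$, in $L^2$ of the law of $t_1$. We have $\|P_0\|_{L^2}\le\|P\|_{L^2}\le Cd^{-r/2}$.

The moments of $\sqrt d\,t_1$ converge to Gaussian moments, so its powers of degree below $r$ have a uniformly invertible Gram matrix. The coefficient of $t^i$ in $P_0$ is therefore $O(d^{-(r-i)/2})$. This gives $\kappa_d\to\kappa$. Repeating the argument with $k$ in place of $r$ and subtracting gives $b_k\to a_k$.

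It also follows that $\Phi_>(t_j)\prec d^{-r/2}$ and $\Phi_>'(t_j)\prec d^{-(r-1)/2}$. Since $\|X\|\prec1+\sqrt{n/d}$, we obtain the bound on $\mathcal J\Phi_>(X\,\cdot)$.

For a uniformly random set $A$ of indices, $\Delta$ is four times the average of its blocks $\Delta_{A,A^c}$, padded with zeros. Given the points in $A$, the columns of this block are independent. Their squared norms are $O_\prec(n/d^r)$, and their second moment matrix is
$$\sum_{m\ge r}\frac{b_m^2}{N_m}Q_m(X_AX_A^\top)\preceq Cd^{-r}(\kappa_dI+\Delta_{A,A}).$$
For independent positive semidefinite matrices $W_j$ of size at most $n$, the matrix Rosenthal inequality [5, Theorem A.1] gives
$$\Big\|\,\big\|\textstyle\sum W_j\big\|\,\Big\|_{L^p}\le2\big\|\textstyle\sum\mathbb EW_j\big\|+C(p+\log n)\,\big\|\max_j\|W_j\|\big\|_{L^p}.$$
Apply it conditionally to the outer products of the columns. The $L^{2p}$ norm $a$ of $\|\Delta\|$ then satisfies $a^2\le C_{p,\delta}(n/d^r)(d^\delta+a)$ for all $p\ge1$ and $\delta>0$. Hence $\|\Delta\|\prec\sqrt{n/d^r}$.

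The bounds on $F$ and $\Psi$ follow from matrix Chernoff, since $|\phi_j|=1$ and $|\psi(x_j)|^2=N_<$. Finally, $K\succeq\kappa_dI+\Delta$, and the same argument applies to $\bar K$. ∎

**Lemma 5.** *W.o.p., for all weights $p_j\ge0$,*
$$\Big\|\sum_jp_jx_jx_j^\top\Big\|\le C\log d\,\Big(\max_jp_j+\frac1d\sum_jp_j\Big).$$
*On this event, for every $Z\in\mathbb R^{n\times d}$ with rows $z_j$, the $L^p$ norm over the signs of $\|\sum_j\epsilon_jx_jz_j^\top\|$ is at most $C_p\log d\,\|Z\|$.*

*Proof.* Any fixed set of at most $d$ rows of $X$ has norm at most $C(1+t)$ with probability at least $1-2e^{-dt^2}$. A union bound shows that w.o.p. all such submatrices have squared norm at most $C\log d$. Sort the weights in decreasing order and divide them into blocks of size $d$. The maximum in each block after the first is at most the average in the preceding block. Summing over blocks proves the first claim.

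The variance matrices of the Rademacher series are $Z^\top Z$ and $\sum|z_j|^2x_jx_j^\top$. Both have norm at most $C\log d\,\|Z\|^2$, because $|z_j|\le\|Z\|$ and $\sum|z_j|^2\le d\|Z\|^2$. The second claim follows from [18]. ∎

The next lemma quotes two results. Let $l_1,\dots,l_n$ be the creation operators on the full Fock space, so that $l_i^*l_j=\delta_{ij}$. For Hermitian $d'\times d'$ matrices $A_0,\dots,A_n$, independent signs $\epsilon_j$ and standard Gaussians $g_j$, put
$$H^\epsilon=A_0+\sum\epsilon_jA_j,\qquad H^g=A_0+\sum g_jA_j,\qquad H^{\rm free}=A_0\otimes1+\sum A_j\otimes(l_j+l_j^*).$$
With all indices ranging over $1,\dots,n$, define
$$\sigma^2=\Big\|\sum A_j^2\Big\|,\qquad \sigma_*^2=\sup_{|a|=|b|=1}\sum|\langle a,A_jb\rangle|^2,$$
$$\mathsf v^2=\big\|(\operatorname{tr}A_iA_j)_{ij}\big\|,\qquad \mathsf r=\max_j\|A_j\|.$$

**Lemma 6.** *There is a universal constant $C$ such that the following hold for all $t\ge0$.*

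*(a) (Brailovskaya and van Handel [4].) With probability at least $1-d'e^{-t}$, the spectra of $H^\epsilon$ and $H^g$ are within Hausdorff distance*
$$C\big(\sigma_*t^{1/2}+\mathsf r^{1/3}\sigma^{2/3}t^{2/3}+\mathsf rt\big).$$

*(b) (Bandeira, Boedihardjo and van Handel [1].) With probability at least $1-e^{-t^2}$, the distance from every eigenvalue of $H^g$ to the spectrum of $H^{\rm free}$ is at most*
$$C\big(\mathsf v^{1/2}\sigma^{1/2}(\log d')^{3/4}+\sigma_*t\big).$$

### 5.3 Main proofs of the theorems

We first derive the local form of $\bar f$, using the auxiliary results of Section 5.4. The full kernel matrix is $\bar X\bar X^\top+\bar K$, and
$$\bar X^\top(\bar X\bar X^\top+\bar K)^{-1}=\Gamma\bar X^\top\bar K^{-1}.$$
It follows that
$$f(y)-y=\Gamma\,(g(y)-y),\qquad g(y)=\bar X^\top\bar K^{-1}\Phi_e(\bar Xy). \tag{6}$$
The function $g$ interpolates the sample with the even kernel. Uniqueness of the interpolant gives
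$$g(y)=X^\top w(y)+\big(x-X^\top w(x)\big)\frac{\Phi_e(\langle x,y\rangle)-D(y)}{1-D(x)} .$$

Write $y=\sqrt{1-|h|^2}\,x+h$ with $h\in T$. By Eq. (1),
$$\Phi_e(\langle x,y\rangle)=1-|h|/\pi+O(|h|^2).$$
The functions $w$ and $D$ are smooth near $x$. By the sign symmetry and Lemmas 4, 5 and 9, we have $\|X^\top Y\|\prec1$ and $\|X^\top(\mathcal Jw-Y)\|\prec d^{-c}$. Combining these with the estimate for $\mathcal JD$ in Lemma 9 yields
$$g(y)-y=-h-\frac{|h|}{\pi\nu_d}\,x+X^\top Y\begin{pmatrix}h\\ |h|/(\pi\nu_d)\end{pmatrix}+O_\prec(d^{-c})|h|+O_X(|h|^2). \tag{7}$$
The errors are uniform in $h$, and $O_X$ has a constant depending on the sample.

Since $|f(y)|=1+O_X(|h|)$, the next displacement $h'=\Pi\bar f(y)$ is
$$h'=h+\Pi\Gamma(g(y)-y)+O_X(|h|^2). \tag{8}$$
Our claims are local, so we can absorb all quadratic terms by shrinking the neighbourhood of $x$.

**Proof of Theorem 1.** Here $Y=0$ and $\nu_d\to\kappa$.

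*Case 1: $\gamma>1$.* Lemma 10 and Eqs. (7)–(8) give $h'=(1-\tau)h+o(1)\tau|h|$. This proves both assertions.

*Case 2: $\gamma\le1$.* Now $\pi\kappa=\pi-1$ and $\bar K=b_0\mathbf 1\mathbf 1^\top+\kappa I+o(1)$. Up to an $o(1)$ error, $\bar K^{-1}$ therefore lies between $\kappa^{-1}(I-\mathbf 1\mathbf 1^\top/(n+1))$ and $\kappa^{-1}I$. Standard concentration gives
$$\|\bar X\|\le1+\sqrt{n/d}+o(1),\qquad |\bar Xx|^2=1+n/d+o(1),\qquad \mathbf 1^\top\bar Xx\prec1 .$$
Consequently,
$$\|M\|\le\frac{2(1+n/d)}{\kappa}+o(1),\qquad x^\top Mx\ge\frac{1+n/d}{\kappa}-o(1).$$

Let $\Gamma_T$ be the compression of $\Gamma$ to $T$, so that $cI\preceq\Gamma_T\preceq I$. The identity $\Pi\Gamma(I+M)x=0$ gives
$$\Pi\Gamma x=-\frac{\Gamma_T\Pi Mx}{1+x^\top Mx}.$$
Since $|Mx|^2\le\|M\|\,x^\top Mx$, Eqs. (7)–(8) take the form
$$h'=h-\Gamma_T(h-e),\qquad |e|\le\Big(\frac{\sqrt2}{\pi-1}+o(1)\Big)|h|\le0.7|h| .$$
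Expanding and using $\Gamma_T\preceq I$, we get
$$h'^\top\Gamma_T^{-1}h'\le h^\top\Gamma_T^{-1}h-|h|^2+|e|^2 .$$
This positive definite quadratic form decreases geometrically along orbits, so $x$ is an attractor. ∎

**Proof of Theorem 2.** Lemma 8 gives $\nu_d\to\kappa/(1-\ell)$, and Lemma 11 gives $\|(J,\zeta)\|\le C$. With Lemma 10, Eqs. (7)–(8) become
$$h'=h+\tau\big((J-I)h+\chi\zeta|h|+\varepsilon(h)\big),\qquad |\varepsilon(h)|\le o(1)|h|, \tag{9}$$
on a neighbourhood of zero.

For complex $z$ with $|z|>s+\beta/s$, let $q(z)$ be the solution of $z=1/q+\beta q$ of smaller modulus. Then $|q|\le\beta^{-1/2}$. The function $a\mapsto1/a+\beta a$ decreases on $(0,\beta^{-1/2}]$, so $|q(z)|\le q(|z|)<1/s$. Also $q(\rho)=1/S$.

By Lemma 11, $(z-J)^{-1}$ is bounded and
$$|(z-J)^{-1}\chi\zeta|^2=\frac{\chi^2V|q|^2}{1-s^2|q|^2}+o(1). \tag{10}$$
The fraction increases with $|q|$ and equals one exactly when $|q|=1/S$. We finish with a small-gain argument and a linear Chetaev function, two standard devices of stability theory [12].

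*Part (a).* Put $z_0=\rho+\delta<1$. For some fixed $\delta'>0$, Eq. (10) gives $|(z-J)^{-1}\chi\zeta|\le1-\delta'$ for all $|z|\ge z_0$.

Let $A=(1-\tau)I+\tau J$ and $r=1-\tau+\tau z_0<1$. All eigenvalues of $J$ have modulus below $z_0$, so the spectral radius of $A$ is below $r$. For $|\xi|=r$,
$$\tau(\xi-A)^{-1}=(z-J)^{-1},\qquad z=\frac{\xi-1+\tau}{\tau},\qquad |z|\ge z_0 .$$
While the orbit remains in the neighbourhood where Eq. (9) holds,
$$h_t=A^th_0+\tau\sum_{j<t}A^{t-1-j}\big(\chi\zeta|h_j|+\varepsilon(h_j)\big).$$
Let $E_t^2=\sum_{j\le t}r^{-2j}|h_j|^2$. Parseval's identity on the circle $|\xi|=r$ bounds the two convolutions and gives
$$E_t\le C_X|h_0|+(1-\delta'+o(1))E_t .$$
Hence $|h_t|\le C_Xr^t|h_0|$, after enlarging $C_X$. For small enough $h_0$, induction shows that the orbit never leaves the neighbourhood.

*Part (b).* Fix a real $z$ with $\max(\rho-\delta,\ s+\beta/s)<z<\rho$. By Eq. (10), the vector $a=(z-J)^{-1}\chi\zeta$ has length at least $1+\delta'$ for some fixed $\delta'>0$. Put
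$$e=(z-J^\top)^{-1}a/|a| .$$
Then $|e|\le C$, $\langle e,\chi\zeta\rangle=|a|$ and $J^\top e=ze-a/|a|$. Eq. (9) yields
$$\langle e,h'\rangle\ge\big(1+\tau(z-1)\big)\langle e,h\rangle+\tau\big(|a|-1-o(1)\big)|h| .$$
The last term is nonnegative, which proves (b).

If $\rho>1$, take $\delta<\rho-1$. Along any orbit with $\langle e,h_0\rangle>0$, this inner product grows geometrically until the orbit leaves the neighbourhood. Thus $x$ is unstable. ∎

**Proof of Corollary 3.** Eq. (3) implies $\alpha\ell^2\le\min(\alpha,1/\alpha)$. Hence $S\to0$ at both ends, and $\rho\le2S\to0$.

For even $j\ge2$, we have $\pi a_j=(B_{j-2}-B_j)(j+1)/(j-1)$. Telescoping gives $\pi\kappa\le B_k(k+3)/(k+1)$. Therefore
$$\lambda\le\frac{(k+3)(k-1)^2}{(k+1)^2}\le k-1 .$$
Choose $\alpha=2k\big(1-\lambda/(2k-1)\big)>0$. Then $\ell=1/(2k)$ solves Eq. (3), and
$$\beta=\frac12\Big(1-\frac{\lambda}{2k-1}\Big)\ge\frac{k}{2(2k-1)}>\frac14 .$$
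So $\rho\ge2\sqrt\beta>1$. By continuity, this holds on an interval of values of $\alpha$. ∎

### 5.4 Auxiliary results

Lemmas 7 and 8 concern the critical case, where $n\asymp N\ge cd^2$. In both we regard $x$ as fixed. A superscript $(i)$ means that $x_i$ is omitted.

**Lemma 7.** *Let $G$ be $R$ or $R^2$, and put $G_0=G-\mathbb EG$. Uniformly over deterministic unit vectors $a,b$,*
$$a^\top G_0b\prec N^{-1/2}, \tag{11}$$
$$\langle\Omega^\top G_0a,\Omega^\top G_0b\rangle-\mathbb E\langle\Omega^\top G_0a,\Omega^\top G_0b\rangle\prec\sqrt d/N. \tag{12}$$
*Moreover, $\|\Omega^\top G_0\Omega\|\prec d^{-1/4}$. The same bounds hold for $G^{(i)}$, and $\|\mathbb EG-\mathbb EG^{(i)}\|\prec1/N$.*

*Proof.* If each $Z^{(i)}$ is a function of the points other than $x_i$, Burkholder's inequality for the Doob martingale of $Z$ gives, for $p\ge2$,
$$\|Z-\mathbb EZ\|_{L^p}\le C_p\Big(\sum_i\|Z-Z^{(i)}\|_{L^p}^2\Big)^{1/2}. \tag{13}$$
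By the Sherman–Morrison formula, $G-G^{(i)}$ is a sum of at most three terms $\theta(A\phi_i)(B\phi_i)^\top$. Here $\theta$ is a bounded scalar, and $A,B$ are bounded matrices independent of $x_i$. Hence $a^\top(G-G^{(i)})b\prec1/N$. This proves the claim about the means and, by Eq. (13), proves Eq. (11).

For Eq. (12), put
$$\xi_a=\Omega^\top(G^{(i)}-\mathbb EG)a,\qquad \eta_a=\Omega^\top(G-G^{(i)})a.$$
We have $|\xi_a|\prec\sqrt{d/N}$ and $|\eta_a|\prec\sqrt d/N$. Since $\xi_b$ is independent of $x_i$, we also have $\langle\xi_b,\eta_a\rangle\prec\sqrt d\,N^{-3/2}$. Omitting $x_i$ therefore changes the inner product in Eq. (12) by $O_\prec(\sqrt d\,N^{-3/2})$, and Eq. (13) applies again.

Finally, let $H=\Omega^\top G_0\Omega$. Applying Eq. (12) to each entry gives
$$\|H^2-\mathbb EH^2\|\prec d^{3/2}/N\le Cd^{-1/2}.$$
The matrix $\mathbb EH^2$ commutes with all orthogonal maps of $T$, so it is diagonal. By Eq. (11), its entries are $O_\prec(d/N)$. Thus $\|H\|\prec d^{-1/4}$. ∎

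**Lemma 8.** *We have $m_1\to\ell/(1-\ell)$, and:*

*(a) $|y_j|^2\prec d/N$ and $\omega_j^2\prec1/N$.*

*(b) Both $Y^\top Y$ and $\sum_j|u_j|^2y_jy_j^\top$ equal $\operatorname{diag}(s^2I,V)+o(1)$.*

*(c) $\sum_j|v_j|^2u_ju_j^\top=s^2I+o(1)$.*

*(d) $\sum_j\langle v_j,u_j\rangle u_jy_j^\top=(\beta I,0)+o(1)$.*

*Proof.* We use
$$R\phi_j=\frac{R^{(j)}\phi_j}{1+\phi_j^\top R^{(j)}\phi_j}$$
and apply Lemma 7 to $R^{(j)}$ conditionally on $x_j$. Taking expected normalized traces of $F^\top FR=I-\lambda_dR$ and $F^\top FR^2=R-\lambda_dR^2$ gives
$$1-\lambda m_1=\frac{\alpha m_1}{1+m_1}+o(1),\qquad m_1-\lambda m_2=\frac{\alpha m_2}{(1+m_1)^2}+o(1).$$
The first equation and Eq. (3) show that $\ell_d:=m_1/(1+m_1)\to\ell$. Solving the second for $m_2$ gives $m_1-\lambda m_2\to V$.

Now $Y^\top Y=\Omega^\top(R-\lambda_dR^2)\Omega$ and $|u_j|^2=1+O_\prec(1/d)$. Lemma 7 and Eq. (5) prove (b).

Put $\xi_j=\Omega^\top(R^{(j)}-\mathbb ER^{(j)})\phi_j/(1+m_1)$. The formula for $R\phi_j$ gives
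$$y_j=\ell_d\,\Omega^\top\phi_j+\xi_j+O_\prec(\sqrt d/N). \tag{14}$$
Every coordinate of $\Omega^\top\phi_j$ is $O_\prec(N^{-1/2})$. By Eq. (11), so is the component of $\xi_j$ along any unit vector determined by $x_j$. This proves (a).

By Eq. (12), $|\xi_j|^2$ is within $O_\prec(\sqrt d/N)$ of its conditional mean given $x_j$. By rotational invariance, that mean depends only on $t_j$. The same is true of $|\Omega^\top\phi_j|^2$, while $\langle\Omega^\top\phi_j,\xi_j\rangle\prec\sqrt d/N$. Hence there is a bounded deterministic function $p\ge0$ such that
$$|v_j|^2=p(t_j)+O_\prec(\sqrt d/N),\qquad p(t_j)\prec d/N .$$
By Lemma 5, replacing $|v_j|^2$ with $p(t_j)$ in (c) costs $O_\prec(d^{-1/2})$. The new summands are independent, and their means are scalar on $T$. Truncate $p(t_j)$ at $d^{1+\delta}/N$, for small $\delta>0$, and apply matrix Bernstein. The sum is then a deterministic scalar matrix plus $o(1)$. Comparing its trace with (b) identifies the scalar as $s^2+o(1)$, proving (c).

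For (d), Eqs. (5) and (14) give
$$\langle v_j,u_j\rangle=\ell_dQ_k'(t_j)+\eta_j,\qquad \eta_j\prec N^{-1/2}.$$
By Lemma 5, the errors contribute at most $\|\sum\eta_j^2u_ju_j^\top\|^{1/2}\|Y\|\prec d^{-1/2}$. The main term is
$$\ell_d\,\Omega_1^\top F^\top FR\Omega=\ell_d\,\Omega_1^\top(I-\lambda_dR)\Omega=(k\alpha\ell^2I,0)+o(1),$$
by Lemma 7 and $1-\lambda m_1\to\alpha\ell$. ∎

The next lemma shows that degrees other than $\gamma$ contribute to $\mathcal Jw$ only through $\kappa_d$.

**Lemma 9.** *For every $\gamma>0$,*
$$\|\mathcal Jw-Y\|\prec d^{-c},\qquad \mathcal JD=(0,\,1-\nu_d)+O_\prec(d^{-c}).$$

*Proof.* Let $K_+,w_+,D_+$ be defined like $K,w,D$, with $\Phi_=+\Phi_>$ in place of $\Phi_e$. Lemma 4 gives $\|K_+^{-1}\|\le C$ w.o.p. and $\|K_+\|\prec1$.

Outside the critical case, Lemma 4 shows that $\mathcal Jw_+$ and $\mathcal JD_+$ are $O_\prec(d^{-c})$. In the critical case, $K_+=b_k(FF^\top+\lambda_dI)+\Delta$. Lemmas 4 and 7 then give, up to errors $O_\prec(d^{-c})$,
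$$\mathcal Jw_+=Y,\qquad \mathcal JD_+=b_k\phi(x)^\top(I-\lambda_dR)\Omega=(0,\,b_k-\kappa_dm_1).$$

To restore the low degrees, put
$$\Lambda=(\Sigma^{-1}+\Psi^\top K_+^{-1}\Psi)^{-1},\qquad \eta(y)=\psi(y)-\Psi^\top w_+(y).$$
The Woodbury identity gives
$$w(y)=w_+(y)+K_+^{-1}\Psi\Lambda\eta(y),$$
$$D(y)=D_+(y)+\Phi_<(\langle x,y\rangle)-\eta(x)^\top\Lambda\eta(y).$$
By Lemma 4, $\|\Lambda\|\prec1/n$. Also $\mathcal J\Phi_<(\langle x,\cdot\rangle)=(0,\Phi_<(1))$ and $\Phi_<(1)+\Phi_=(1)=1-\kappa_d$. It therefore suffices to prove
$$\|\mathcal J\eta\|\prec\sqrt n\,d^{-c}.$$

We have $\|\mathcal J\psi\|^2\le CN_<$, as in Eq. (5). Lemma 4 bounds the contribution of $\Phi_>$. In the critical case there remains $b_kA\Omega$, where $A=\Psi^\top K_+^{-1}F$ is independent of $x$ and $\|A\|_F^2\prec nN_<$. Averaging over $x$ gives
$$\mathbb E_x\|A\Omega\|_F^2=\frac{1+k(k+d-2)}{N}\|A\|_F^2\prec\frac nd,$$
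because $N_<\asymp d^{k-2}$. The quantity $\|A\Omega\|_F^2$ is a nonnegative polynomial of bounded degree in $x$. Comparison of moments shows that it is itself $O_\prec(n/d)$. ∎

**Lemma 10.** *If $\gamma>1$, then $\Gamma=\frac{\nu_dd}{n}\big(I+O_\prec(d^{-c})\big)$.*

*Proof.* The diagonal entry of $\bar K^{-1}$ at $x$ is $1/(1-D(x))$. By Lemma 9 and exchangeability, all diagonal entries equal $\nu_d^{-1}+O_\prec(d^{-c})$. Also
$$\bar X^\top\bar X=\frac nd\big(I+O_\prec(\sqrt{d/n})\big).$$
The diagonal of $\bar K^{-1}$ therefore contributes $\frac{n}{\nu_dd}(I+O_\prec(d^{-c}))$ to $M$.

For the off-diagonal part, attach random signs to all $n+1$ points and average over blocks $(A,A^c)$, as in Lemma 4. Condition on the signs in $A^c$ and apply Lemma 5 to the signs in $A$. Every moment of the contribution is at most $C_p\log d\,\|\bar K^{-1}\|\,\|\bar X\|$. The contribution is thus $O_\prec(\sqrt{n/d})$. Inverting $I+M$ proves the lemma. ∎

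**Lemma 11.** *In the critical case, fix $z_0>s+\beta/s$. W.o.p., $\|(J,\zeta)\|\le C$. Uniformly over complex $z$ with $|z|\ge z_0$, we have $\|(z-J)^{-1}\|\le C$ w.o.p., and*
$$|(z-J)^{-1}\zeta|^2=U(z)+o(1),\qquad U(z)=\frac{V|q(z)|^2}{1-s^2|q(z)|^2}.$$

*Proof.* By the sign symmetry, we may take $(J,\zeta)=\sum\epsilon_ju_jy_j^\top$. Condition on a sample satisfying Lemmas 5 and 8 and the bound $\max_{i\ne j}|\langle u_i,u_j\rangle|\prec d^{-1/2}$. For real $\mu$, consider
$$H(z,\mu)=\begin{pmatrix}0&J-z&\zeta\\ (J-z)^*&-I&0\\ \zeta^\top&0&\mu\end{pmatrix}.$$
Let $H_0(z)$ be its upper left $2\times2$ block.

The matrix $H_0(z)$ is invertible exactly when $A=J-z$ is, and then
$$H_0(z)^{-1}=\begin{pmatrix}(AA^*)^{-1}&(A^*)^{-1}\\ A^{-1}&0\end{pmatrix}. \tag{15}$$
Its Schur complement in $H(z,\mu)$ is $\mu-|A^{-1}\zeta|^2$.

*Step 1: comparison with the free model.* The random part of $H$ is $\sum\epsilon_jA_j$, where $A_j$ is the Hermitian dilation of $u_jy_j^\top$. Lemma 8 gives $\sigma\le C$. Lemma 5, with weights $|\langle y_j,b\rangle|^2$ for unit vectors $b$, gives
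$$\mathsf r^2\le\sigma_*^2\prec\max_j|y_j|^2+\|Y\|^2/d\prec1/d .$$

The parameter $\mathsf v$ need not be small, so we first remove a few directions. We have $\operatorname{tr}A_iA_j=2\langle u_i,u_j\rangle\langle y_i,y_j\rangle$, and therefore
$$\sum_{i,j}(\operatorname{tr}A_iA_j)^2\prec\sum_j|y_j|^4+\frac1d\|YY^\top\|_F^2\prec1 .$$
This Gram matrix thus has only $O_\prec(d^{1/4})$ eigenvalues above $d^{-1/8}$.

Diagonalize it by an orthogonal change of the index $j$. This preserves the law of the Gaussian model and the spectrum of the free model. By Cauchy–Schwarz, each new coefficient matrix has norm at most $\sigma_*$. Deleting those that correspond to the large eigenvalues changes either model by $O_\prec(d^{-1/4})$ in norm. The remaining family has $\mathsf v^2\le d^{-1/8}$.

Apply Lemma 6(a) to the full family and Lemma 6(b) to the remaining family, with $t=\log^2d$. For any deterministic $A_0$, every eigenvalue of $H^\epsilon$ is then within $o(1)$ of the spectrum of $H^{\rm free}$. The same argument applies to $H_0$. Taking $A_0=0$, for which $\|H^{\rm free}\|\le2\sigma$, proves $\|(J,\zeta)\|\le C$.

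*Step 2: the free model.* We compute with creation operators, in the manner of [7]. Put
$$L_1=\sum_ju_jv_j^\top\otimes l_j,\qquad L_2=\sum_jv_ju_j^\top\otimes l_j,\qquad L_0=\sum_j\omega_ju_j\otimes l_j .$$
Then $J^{\rm free}=L_1+L_2^*$. By Lemmas 5 and 8(a),
$$\|\zeta^{\rm free}-L_0\|^2=\Big\|\sum_j\omega_j^2u_ju_j^\top\Big\|=o(1).$$
Using $l_i^*l_j=\delta_{ij}$, Lemma 8 gives the following relations up to $o(1)$:
$$L_1^*L_1=L_2^*L_2=s^2,\qquad L_2^*L_1=\beta,\qquad L_0^*L_0=V,\qquad L_1^*L_0=L_2^*L_0=0 .$$
Since $z=1/q+\beta q$,
$$z-J^{\rm free}=q^{-1}(1-qL_2^*)(1-qL_1)+o(1).$$
We have $s|q|\le s\,q(z_0)<1$, so both factors have bounded inverses given by geometric series. Hence $z-J^{\rm free}$ has a bounded inverse, and
$$W:=(z-J^{\rm free})^{-1}\zeta^{\rm free}=\sum_{p\ge0}q^{p+1}L_1^pL_0+o(1).$$
The relations give $(L_1^pL_0)^*L_1^{p'}L_0=\delta_{pp'}s^{2p}V+o(1)$ for fixed $p,p'$. The series converges uniformly, so $W^*W=U(z)+o(1)$.

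By Eq. (15), $H_0^{\rm free}(z)$ has a bounded inverse. By the Schur complement formula, so does $H^{\rm free}(z,\mu)$ whenever $|\mu-U(z)|\ge\delta$, for any fixed $\delta>0$.

*Step 3: return to the matrices.* Both $H_0$ and $H$ are Lipschitz in $(z,\mu)$. Applying Step 1 on finite nets transfers the bounds of Step 2 to them, uniformly on compact parameter sets.

In particular, Eq. (15) shows that $(z-J)^{-1}$ is bounded on each annulus $z_0\le|z|\le z_1$. The number $\mu=|(z-J)^{-1}\zeta|^2$ therefore lies in a fixed bounded interval. It makes $H(z,\mu)$ singular, so it must satisfy $|\mu-U(z)|<\delta$.

For $|z|>z_1$ with $z_1$ large, the resolvent has norm at most $C/z_1$, and both $\mu$ and $U(z)$ are at most $C/z_1^2$. Since $\delta$ and $z_1$ are arbitrary, the lemma follows. ∎
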